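\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}_+^2}

\begin{document}

\title{Learning in Irregular Hierarchies and Scale-Free Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary hypothesis testing by $N$ agents who pass messages from a fixed alphabet of size $D\geq2$ up a rooted tree. The measurements are conditionally i.i.d.\ with finite Kullback--Leibler divergences. The degree of branching may vary, and both the tree and the fusion rules may be optimized. In a scale-free network with degree exponent $\gamma>2$, we show that no subtree and no fusion rules give an error probability below $\exp(-CN/(\ln N)^{\kappa})$, where $\kappa=\ln\frac{D}{D-1}/\ln\frac{\gamma-1}{\gamma-2}$. The order $N/(\ln N)^\kappa$ is attained when the network has an expanding core with enough hubs attached. This covers Chung--Lu random graphs with $2<\gamma<3$, and those with $\gamma\geq3$ above an explicit density. With binary messages and equal priors, it is attained by agents who each minimize their own error probability. We also allow arbitrary limits, each at least two, on the numbers of subordinates of the agents. Let $h$ be the least height of a tree on all agents within these limits. Exponential decay is possible if and only if $h$ is bounded. If $h\to\infty$ and, for every $M$, a positive fraction of the agents can supervise $M$ others, then the optimal error exponent is $N(1-1/D)^{(1+o(1))h}$.
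\end{abstract}

\section{Introduction}

A group of $N$ agents wants to decide between two hypotheses. Each agent has a noisy measurement and reports to one supervisor using one of $D$ symbols. If everyone reports to the same agent, the error probability $P_N$ is exponentially small in $N$. In a sparse network nobody has that many contacts. Reports must then be merged in stages, and each stage discards information. Which feature of the network determines the loss? How large is the loss when the degrees follow a power law, as they often do in social networks?

Two kinds of hierarchy serve as benchmarks.
\begin{itemize}
\item Trees of bounded height: the error probability can decay exponentially, but some agents need polynomially many subordinates.
\item $M$-ary relay trees: every supervisor has $M$ subordinates, and with binary messages $\ln P_N^{-1}$ is smaller than $N$ by a power of $N$.
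\end{itemize}
We show that scale-free networks behave like neither. Their hubs bring the loss down to a power of $\ln N$, and we find that power for every degree exponent $\gamma>2$ and every alphabet size.

\subsection{Related Work}

\subsubsection{Regular Trees}
Zhang \emph{et al.} obtain the rate $\ln P_N^{-1}=\Theta(\sqrt N)$ for balanced binary trees in \cite{binary}. In \cite{source}, they analyze majority rules and the Bayesian likelihood-ratio test on $M$-ary trees, and give a scheme for larger alphabets. Kanoria and Montanari \cite{KM} prove that $\ln P_N^{-1}=O(N^{\log_M\frac{M+1}{2}})$ for all rules with binary messages. For $D\geq3$, they construct a rule that retains a fraction $1-1/D$ of the exponent at each level. Their converse for $D\geq3$ requires all intermediate agents to use one rule, which must satisfy irreducibility assumptions.

\subsubsection{Other Structures}
Tay \emph{et al.} establish exponential decay for trees of bounded height \cite{bounded} and subexponential decay for tandems \cite{tandem}. A separate literature fixes the network and lets agents exchange real-valued beliefs over many rounds; see, for example, \cite{lalitha}.

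Zhang \emph{et al.} \cite{source} motivate the $M$-ary model by scale-free networks with $\gamma\in(2,3)$, on the grounds that a typical agent has bounded degree. They leave open the convergence rate when the degree of branching varies among agents. Kanoria and Montanari \cite{KM} ask about trees of diverging degree as a model for preferential attachment graphs. In that setting they show subexponential decay in the binary case when the common degree is subpolynomial. We know of no earlier determination of the optimal rate under a power-law degree sequence.

\subsection{Contributions}

Under the measurement model of Section~\ref{s:model}, we prove the following.
\begin{itemize}
\item[1)] Suppose that $O(Nd^{1-\gamma})$ agents have degree at least $d$, where $\gamma>2$. Then every hierarchy in the network, with any fusion rules, satisfies $\ln P_N^{-1}=O(N/(\ln N)^\kappa)$, where
\begin{equation}
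\kappa=\frac{\ln D-\ln(D-1)}{\ln(\gamma-1)-\ln(\gamma-2)}.
\label{e:kappa}
\end{equation}
This order is attained if the network has an expanding core with enough hubs attached (Theorem~\ref{t:sf}). Chung--Lu graphs qualify for $2<\gamma<3$, and for $\gamma\geq3$ if they are dense enough (Corollary~\ref{c:CL}).

\item[2)] With binary messages and equal priors, only the hierarchy needs to be designed. On the hierarchy we construct, selfish Bayesian agents attain the optimal order.

\item[3)] Suppose that agent $i$ may have up to $d_i\geq2$ subordinates, and let $h$ be the least height of a tree on all agents. Exponential decay is possible exactly when $h$ is bounded (Corollary~\ref{c:exp}). If $h\to\infty$ and, for each $M$, a positive fraction of the $d_i$ are at least $M$, then the optimal value of $\ln P_N^{-1}$ is $N(1-1/D)^{(1+o(1))h}$ (Theorem~\ref{t:gen} and Corollary~\ref{c:gen}).
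\end{itemize}

The main work is the converse (Theorem~\ref{t:conv}). It must show that each stage of merging loses almost exactly the factor $1-1/D$, whatever the rules. It must also show that a cluster of low-degree agents cannot imitate a hub at no cost, however unbalanced the cluster is.

We measure a message by the area of a planar staircase. For $D=2$ this area is the product of the two error exponents, the quantity used in \cite{KM}. Our achievability rule is a weighted form of the rule in \cite{KM}. Other borrowed ideas are credited where they are used.

\section{Problem Formulation}
\label{s:model}

The hypotheses $H_0$ and $H_1$ have priors $\pi_0,\pi_1>0$, and $\pi_*=\min\{\pi_0,\pi_1\}$. Under $H_j$, with probability measure $\PP_j$, the agents' measurements are independent with law $\mu_j$. We assume that $\mu_0\neq\mu_1$ and that both Kullback--Leibler divergences between them are finite. We fix $D\geq2$ and put
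\[
\theta=1-1/D,\qquad \bar\theta=(1+\theta)/2 .
\]
Constants may depend on $D$, the priors, $\mu_0$, $\mu_1$, and other parameters named in a statement. They never depend on $N$ or on the tree.

A \emph{hierarchy} is a rooted tree whose nodes are some of the $N$ agents. In a \emph{strategy}, each agent other than the root sends its parent a message in $\{0,\ldots,D-1\}$. The message is a function of the agent's measurement and its children's messages. The root makes the final decision from its own measurement and its children's messages. Different agents may use different rules. Randomization does not help, since the random seed can be fixed at a good value. We write $P_N$ for the total error probability.

We consider two constraints on the hierarchy.
\begin{itemize}
\item \emph{Spans.} Integers $d_1\geq\cdots\geq d_N\geq1$ are given, and agent $i$ may have at most $d_i$ children.
\item \emph{Network.} A graph $G$ on the agents is given, and the hierarchy must be a subtree of $G$. It then respects the spans $d_i=\max\{1,\deg i\}$.
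\end{itemize}
In either case, $P_N^*$ is the infimum of $P_N$ over all permitted hierarchies and strategies. The spans enter our bounds through
\[
f(r)=\max\Big\{\sum_i d_ix_i:\ 0\leq x_i\leq1,\ \sum_i x_i\leq r\Big\}.
\]
For an integer $r\leq N$, this is $d_1+\cdots+d_r$. The function $f$ is nondecreasing, $f(r)\geq r$ for $r\leq N$, and $f(tr)\leq tf(r)$ for $t\geq1$.

\section{Error Probability Bounds: Arbitrary Fusion Rules}
\label{s:conv}

In this section, we fix a hierarchy and a strategy. We first assign a number $s_v$ to each node, and then bound its growth in one fusion step. Finally, we use the spans to bound it at the root.

\subsection{The Staircase of a Message}

Give each agent one extra child, called a \emph{source}, which represents its measurement. The sources are the leaves of the enlarged tree. The next lemma is a form of the optimality of likelihood-ratio quantizers \cite{tsitsiklis}. Its proof is in Appendix~\ref{a:normal}.

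\begin{Lem}
\label{l:normal}
Without increasing $P_N$, we may assume the following. Each node $v$ carries a variable $u_v\in\{0,\ldots,k_v\}$, all of whose values have positive probability under both hypotheses. The variable of a source is a function of the corresponding measurement. The variable of an agent takes at most $D$ values and is a coordinatewise nondecreasing function of its children's variables. The variable of the root is constant or equals the final decision.
\end{Lem}

For such a variable $u\in\{0,\ldots,k\}$, define
\[
A_j=-\ln\PP_0(u\geq j),\qquad B_{j+1}=-\ln\PP_1(u\leq j),\qquad p_j=(A_j,B_{j+1}),\qquad 0\leq j\leq k .
\]
The points $p_0,\ldots,p_k$ run down and to the right, from the vertical axis to the horizontal axis. Let
\[
U=\bigcup_{j=0}^k(p_j+\RR),\qquad W=\RR\setminus U=\bigcup_{j=1}^{k}[0,A_j)\times[0,B_j),\qquad K=\operatorname{conv}U .
\]
We call $W$ the \emph{staircase} of $u$. Writing $|\cdot|$ for area, put $S=|W|$ and $V=|\RR\setminus K|$, so that $V\leq S$.

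If the root's decision has error probabilities $\alpha$ and $\beta$ and is not constant, then $S_{\rm root}=\ln\alpha^{-1}\ln\beta^{-1}$. If it is constant, then $P_N\geq\pi_*$. In both cases,
\begin{equation}
\ln P_N^{-1}\leq\sqrt{S_{\rm root}}+\ln\pi_*^{-1}.
\label{e:root}
\end{equation}

\begin{Lem}
\label{l:source}
There is a constant $s_0>0$ such that $S\leq s_0^2/2$ for every source.
\end{Lem}
\begin{IEEEproof}
Let $\Gamma/2$ be $\ln2$ plus the larger of the two divergences. We have $\PP_0(A_u\geq t)\leq e^{-t}$, so $\EE_0e^{A_u/2}\leq2$. The Donsker--Varadhan inequality gives
\[
\sum_{j=1}^k(A_j-A_{j-1})\PP_1(u\geq j)=\EE_1A_u\leq\Gamma .
\]
The staircase consists of the columns $[A_{j-1},A_j)\times[0,B_j)$. If $\PP_1(u\geq j)>1/2$, then $A_j\leq2\Gamma$ by Markov's inequality. Otherwise $B_j\leq2\PP_1(u\geq j)$. Hence the part of $W$ with abscissa above $2\Gamma$ has area at most $2\Gamma$. By symmetry, so does the part with ordinate above $2\Gamma$. Thus $S\leq4\Gamma+4\Gamma^2$.
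\end{IEEEproof}

The following geometric facts have counterparts for ideals in local rings. Part (a) is a planar version of Hanes's refinement of Lech's inequality \cite{hanes}. Part (b) combines the Brunn--Minkowski inequality for coconvex sets \cite{coconvex} with an analogue of a length formula for joint reductions \cite{verma}. We prove both directly. Sums of sets are Minkowski sums.

\begin{Lem}
\label{l:geom}
(a) If $u$ takes at most $D$ values, then $V\leq\theta S$.

(b) For any finite family of staircases,
\[
\Big|\RR\setminus\sum_iU_i\Big|\leq\sum_iS_i+2\sum_{i<j}\sqrt{V_iV_j}.
\]
\end{Lem}
\begin{IEEEproof}
(a) Let $t>0$ and $x\in\RR\setminus(1+t)K$. Either $x\in W$, or $x-p_j\in\RR$ for some $j$. In the second case $x-p_j\notin tK$, since $p_j+tK\subseteq(1+t)K$. Taking areas, $(1+t)^2V\leq S+Dt^2V$. Now set $t=1/(D-1)$.

(b) Consider a convex decreasing polygonal line from one axis to the other, whose edges $e$ have widths $x_e$ and slopes $-m_e$. The area under it is
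\[
\frac12\sum_{e,e'}x_ex_{e'}\min\{m_e,m_{e'}\}=\frac12\int_0^\infty g(t)^2\,dt,\qquad g(t)=\sum_{e:\,m_e>t}x_e .
\]
The lower boundary of each $K_i$ is such a line. Concatenate the edges of all these lines in decreasing order of steepness, starting from the sum of their initial points. The function $g$ of the resulting line $\Lambda$ is the sum of the individual functions. By the triangle inequality in $L^2$, the area under $\Lambda$ is at most $(\sum_i\sqrt{V_i})^2$.

Every vertex of $\Lambda$ is a sum of one vertex from each $K_i$, so it lies in $\sum_iU_i$. Let $\Delta_e$ be the right triangle above an edge $e$, with hypotenuse $e$ and legs parallel to the axes. A point above $\Lambda$ and outside $\sum_iU_i$ must lie in the triangle of some edge of $\Lambda$. That edge has the form $e+z$, where $e$ is an edge of some $K_i$ and $z\in\sum_{j\neq i}U_j$. The point therefore lies in $(\Delta_e\setminus U_i)+z$. The triangles of $K_i$ lie in $K_i$ and have disjoint interiors. So all such points together have area at most $\sum_i|K_i\setminus U_i|=\sum_i(S_i-V_i)$. Adding the two bounds proves (b).
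\end{IEEEproof}

\subsection{Step-wise Growth}

Put $s_v=s_0$ for each source. For an agent $v$, number its children $1,2,\ldots$ so that $s_1\geq s_2\geq\cdots$, and put $s_v=\max\{\sqrt{S_v},s_1\}$. Then $s$ is nondecreasing toward the root. By Lemmas~\ref{l:source} and~\ref{l:geom}(a), every node satisfies
\begin{equation}
S_v\leq s_v^2,\qquad V_v\leq\theta s_v^2 .
\label{e:SV}
\end{equation}
For a set $X$ of children of $v$, write
\[
s(X)=\sum_{i\in X}s_i,\qquad \Phi(X)=\sum_{i\in X}s_i^2+2\theta\sum_{i<j;\ i,j\in X}s_is_j .
\]
Note that $\theta s(X)^2\leq\Phi(X)\leq s(X)^2$.

\begin{Prop}
\label{p:fusion}
For every partition of the children of an agent $v$ into sets $X$ and $Y$ with $1\in X$,
\begin{equation}
s_v^2\leq\Phi(X)+(D-1)\Phi(Y).
\label{e:fusion}
\end{equation}
\end{Prop}
\begin{IEEEproof}
Suppose that the inputs $(j_i)$ produce the output $j$. By monotonicity and independence,
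\[
\PP_0(u_v\geq j)\geq\prod_i\PP_0(u_i\geq j_i),\qquad \PP_1(u_v\leq j)\geq\prod_i\PP_1(u_i\leq j_i).
\]
Hence $U_v\supseteq U_X+U_Y$, where $U_X=\sum_{i\in X}U_i$ and $U_\emptyset=\RR$. Let $W_X=\RR\setminus U_X$. Lemma~\ref{l:geom}(b) and \eqref{e:SV} give $|W_X|\leq\Phi(X)$, and likewise $|W_Y|\leq\Phi(Y)$.

The staircase $W_v$ is a union of at most $D-1$ rectangles. Consider one of them, with upper right corner $z$, and a point $x\in U_X$ in it. Every $z'\geq x$ in the rectangle lies outside $U_X+U_Y$, so $z'-x\in W_Y$. Letting $z'\to z$ gives $x\in z-\overline{W_Y}$. Thus $W_v$ is covered by $W_X$ and at most $D-1$ reflected copies of $\overline{W_Y}$. This bounds $S_v$ by the right side of \eqref{e:fusion}. Finally, $s_1^2\leq\Phi(X)$.
\end{IEEEproof}

\begin{Rem}
For $D=2$ and $M$ children with $s_i=1$, the best partition gives $s_v^2\leq\lfloor(M+1)^2/4\rfloor$. This is the squared growth factor of the rules in \cite{source}: majority for odd $M$, and majority with alternating tie-breaking for even $M$. The same constant can be read off from the proof in \cite{KM}.
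\end{Rem}

\begin{Lem}
\label{l:three}
Let $\sigma=\sum_{i\geq2}s_i$ and $\epsilon>0$. Let $L=\{i\geq2:s_i\leq\epsilon s_v\}$ and $B=\{i\geq2:s_i>\epsilon s_v\}$. Then
\begin{align}
s_v&\leq s_1+\sigma,\label{e:sub}\\
s_v^2&\leq s_1^2+(D-1)\sigma^2,\label{e:quad}\\
s_v&\leq s_1+\bar\theta s(B)+(\theta+\epsilon)s(L).\label{e:lin}
\end{align}
\end{Lem}
\begin{IEEEproof}
Taking $Y=\emptyset$ in \eqref{e:fusion} gives \eqref{e:sub}, and taking $X=\{1\}$ gives \eqref{e:quad}.

For \eqref{e:lin}, let $X_0=\{1\}\cup B$ and $x=s_1+\bar\theta s(B)$. Since $\sum_{i\in B}s_i^2\leq s_1s(B)$ and $\theta\leq\bar\theta^2$,
\[
\Phi(X_0)\leq s_1^2+(1+\theta)s_1s(B)+\theta s(B)^2\leq x^2 .
\]
Put $X_0$ into $X$. Independently, put each element of $L$ into $X$ with probability $\theta$ and into $Y$ otherwise. Average \eqref{e:fusion}, using $(D-1)(1-\theta)=\theta$ and $\theta^2+(D-1)(1-\theta)^2=\theta$. Since $\theta s(X_0)\leq x$, we obtain
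\begin{align*}
s_v^2&\leq\Phi(X_0)+2\theta^2s(X_0)s(L)+\theta^2s(L)^2+(2\theta-\theta^2)\sum_{i\in L}s_i^2\\
&\leq(x+\theta s(L))^2+\epsilon s_vs(L).
\end{align*}
For $a,b\geq0$, the inequality $s_v^2\leq a^2+bs_v$ implies $s_v\leq a+b$. This proves \eqref{e:lin}.
\end{IEEEproof}

Inequality \eqref{e:lin} says that small inputs are discounted by almost $\theta$. Inequality \eqref{e:quad} says that a thin stream of inputs joining a dominant one counts only quadratically. We now combine the two facts over a whole subtree.

Choose $\epsilon_0>0$ so that $\theta+2\epsilon\leq\bar\theta$ and $(1+\epsilon)\epsilon^{-\epsilon}\bar\theta\leq1$ for all $\epsilon\in(0,\epsilon_0]$. For such $\epsilon$, write
\[
\vartheta=\theta+2\epsilon,\qquad \delta=\vartheta^{1/\epsilon}\in[2^{-1/\epsilon},1).
\]
For a node $v$, let $T_v$ consist of the nodes $p$ in the subtree of $v$ with $s_p>\delta s_v$. By monotonicity of $s$, this is a tree rooted at $v$. For $p\in T_v$, let $\sigma_p$ be the sum of $s_i$ over the children of $p$ that are not in $T_v$.

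\begin{Prop}
\label{p:cross}
If $\delta s_v\geq s_0$, then there are weights $\lambda_p\in[0,1]$, $p\in T_v$, such that
\[
s_v\leq\vartheta\sum_{p\in T_v}\lambda_p\sigma_p\qquad\text{and}\qquad\sum_{p\in T_v}\lambda_p^2\leq\frac{8D}{\delta}.
\]
\end{Prop}
\begin{IEEEproof}
The hypothesis ensures that $T_v$ contains no source. Rescale so that $s_v=1$, and let $J(s)=\max\{\vartheta s,s^{1+\epsilon}\}$. Then $J(s)=s^{1+\epsilon}$ for $s>\delta$, and $J(s)=\vartheta s$ for $s\leq\delta$. For $p\in T_v$, with largest child value $s_1$, convexity gives
\begin{equation}
J(s_p)-J(s_1)\leq s_p^{1+\epsilon}-s_1^{1+\epsilon}\leq(1+\epsilon)s_p^\epsilon(s_p-s_1).
\label{e:J}
\end{equation}
Insert \eqref{e:lin}, applied at $p$. A child $i\in L$ contributes at most $(1+\epsilon)(\theta+\epsilon)s_i\leq\vartheta s_i$. A child $i\in B$ has $s_p<s_i/\epsilon$, and so contributes at most $(1+\epsilon)\epsilon^{-\epsilon}\bar\theta s_i^{1+\epsilon}\leq s_i^{1+\epsilon}$. Both contributions are at most $J(s_i)$. Therefore
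\begin{equation}
J(s_p)\leq\sum_{\text{children } i\in T_v}J(s_i)+\vartheta\lambda_p\sigma_p
\label{e:tele}
\end{equation}
holds with $\lambda_p=1$.

Suppose that $p$ has exactly one child in $T_v$. That child is child $1$, and \eqref{e:quad} gives $s_p-s_1\leq D\sigma_p^2/(2\delta)$. Let $\nu=2D/\delta$. By \eqref{e:J} and $\vartheta\geq1/2$, we have $J(s_p)-J(s_1)\leq\vartheta\nu\sigma_p^2$. So \eqref{e:tele} also holds with $\lambda_p=\min\{1,\nu\sigma_p\}$. Use this weight for these nodes, and $\lambda_p=1$ for all others. Summing \eqref{e:tele} over $T_v$ gives $1\leq\vartheta\sum_p\lambda_p\sigma_p$.

Every node with one child in $T_v$ satisfies $\lambda_p^2\leq\nu\lambda_p\sigma_p$. So does every node with no child in $T_v$, because then $\sigma_p\geq s_p>\delta$ by \eqref{e:sub}. The remaining nodes are the branch points of $T_v$, and they are fewer than its leaves. Hence
\[
\sum_p\lambda_p^2\leq2\nu\sum_p\lambda_p\sigma_p .
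\]
This inequality survives multiplying all weights by a common factor in $(0,1]$. Choose the factor so that $\vartheta\sum_p\lambda_p\sigma_p=1$. Then $\sum_p\lambda_p^2\leq4\nu$.
\end{IEEEproof}

The set $T_v$ can be arbitrarily large, but the bound on its squared weights depends only on $\epsilon$ and $D$. This is what allows us to charge the loss against the spans.

\subsection{The Bound at the Root}

Let $R(\epsilon)=16D\cdot4^{1/\epsilon}$.

\begin{Theorem}
\label{t:conv}
There is a constant $C$ with the following property. Let $m\geq0$ and $\epsilon_1,\ldots,\epsilon_m\in(0,\epsilon_0]$. Suppose that $r_0=1$ and
\[
R(\epsilon_k)f(r_{k-1})\leq r_k\leq N,\qquad k=1,\ldots,m .
\]
Then every strategy on every hierarchy that respects the spans satisfies
\[
\ln P_N^{-1}\leq CN\prod_{k=1}^m(\theta+2\epsilon_k).
\]
\end{Theorem}
\begin{IEEEproof}
An \emph{antichain} is a set of nodes none of which descends from another. It has at most $N$ elements. Define
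\[
F(r)=\max\Big\{\sum_v\omega_vs_v:\ \omega\text{ is supported on an antichain},\ 0\leq\omega_v\leq1,\ \sum_v\omega_v^2\leq r\Big\}.
\]
Then $F$ is nondecreasing and $s_{\rm root}\leq F(1)$. By \eqref{e:sub}, $F(r)\leq Ns_0$ for all $r$.

Fix $\epsilon\leq\epsilon_0$ and $r\leq N$, and take a maximizer $\omega$ for $F(r)$. By the Cauchy--Schwarz inequality, the nodes with $\delta s_v<s_0$ contribute at most $s_0\sqrt{Nr}/\delta$. Apply Proposition~\ref{p:cross} to each other node $v$ of the antichain. For each $p\in T_v$, give weight $\omega_v\lambda_p$ to every child of $p$ outside $T_v$. The newly weighted nodes form an antichain.

The numbers $x_p=(\omega_v\lambda_p)^2$ lie in $[0,1]$ and sum to at most $8Dr/\delta$. Counting its source, agent $p$ has at most $2d_p$ children. So the squares of the new weights sum to at most
\[
2\sum_pd_px_p\leq2f(8Dr/\delta)\leq R(\epsilon)f(r).
\]
Also $r/\delta^2\leq R(\epsilon)f(r)$. Writing $\vartheta_k=\theta+2\epsilon_k$, we have shown that
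\[
F(r_{k-1})\leq\vartheta_kF(r_k)+s_0\sqrt{Nr_k}.
\]

Let $\Pi_k=\vartheta_1\cdots\vartheta_k$. Since $r_k\geq16r_{k-1}$, we have $r_k\leq16^{k-m}N$. Since $\vartheta_j\geq1/2$, we have $\Pi_{k-1}\leq2^{m-k+1}\Pi_m$. Iterating,
\[
s_{\rm root}\leq s_0N\Pi_m+s_0\sum_{k=1}^m\Pi_{k-1}\sqrt{Nr_k}\leq5s_0N\Pi_m .
\]
Finally, $N\Pi_m\geq16^m2^{-m}\geq1$, so the additive term in \eqref{e:root} can be absorbed into $C$.
\end{IEEEproof}

\section{Error Probability Bounds: Weighted Voting and Bayesian Likelihood-ratio Test}
\label{s:ach}

Take a rooted tree of height $m\geq1$ with $\ell_k$ nodes at depth $k$, and replace any of its edges by paths. We call the result a \emph{layered hierarchy} with level sizes $\ell_0=1,\ell_1,\ldots,\ell_m$. The original nodes are the \emph{hubs}, and their depths are their \emph{levels}. The inserted nodes are \emph{relays}. Hubs on the same level may have different numbers of children.

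For $D=2$, we call an agent \emph{Bayesian} if it sends the decision that minimizes its own total error probability, given its measurement and its children's messages.

\begin{Theorem}
\label{t:ach}
There are constants $M_0\geq2$ and $c_0>0$ such that every layered hierarchy with $\ell_k\geq M_0\ell_{k-1}$ for $1\leq k\leq m$ has a strategy with
\[
\ln P_N^{-1}\geq c_0\theta^m\ell_m .
\]
Suppose further that $D=2$ and that the Bayes error $P^{\circ}$ of a single measurement is less than $\pi_*$, as it is for equal priors. Then the same bound holds when every agent is Bayesian.
\end{Theorem}
\begin{IEEEproof}
Relays forward what they receive. Say that a message $u$ has \emph{strength} $E\geq0$ if
\[
\PP_0(u\geq j)\leq e^{-jE}\quad\text{and}\quad\PP_1(u\leq D-1-j)\leq e^{-jE},\qquad 1\leq j\leq D-1 .
\]
Each hub at level $m$ sends a fixed informative one-bit function of its measurement. Let $e^{-\xi}<1$ be the Bhattacharyya coefficient of this bit. A hub at level $m-1$ with $d$ children performs the unit-threshold likelihood-ratio test, and sends $0$ or $D-1$ accordingly. Both of its error probabilities are at most $e^{-\xi d}$, so its message has strength $\xi d/(D-1)$.

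Consider a hub nearer the root, whose $d$ inputs $u_i$ have strengths $E_i$. Let $\Sigma=\sum_iE_i$ and $Z=\sum_iE_iu_i$. The hub sends
\[
u=\min\{D-1,\lfloor Z/(\theta\Sigma)\rfloor\},
\]
or $0$ if $\Sigma=0$. An input vector has probability at most $e^{-Z}$ under $H_0$, and at most $e^{-((D-1)\Sigma-Z)}$ under $H_1$. If $u\geq j$, then $Z\geq j\theta\Sigma$. If $u\leq D-1-j$, then $(D-1)\Sigma-Z\geq j\theta\Sigma$. There are $D^d$ input vectors, so $u$ has strength $\max\{0,\theta\Sigma-d\ln D\}$.

The total strength $\mathcal E_k$ at level $k$ therefore obeys $\mathcal E_{k-1}\geq\theta\mathcal E_k-\ell_k\ln D$ for $1\leq k\leq m-1$, with $\mathcal E_{m-1}=\xi\ell_m/(D-1)$. Hence
\[
\mathcal E_0\geq\theta^{m-1}\ell_m\Big(\frac{\xi}{D-1}-\ln D\sum_{i\geq1}(\theta M_0)^{-i}\Big).
\]
The bracket is positive for large $M_0$. The root decides $H_1$ when its value $u$ is nonzero, which gives $P_N\leq e^{-\mathcal E_0}$.

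Now let all agents be Bayesian. Each does at least as well, in total error probability, as any other rule applied to its inputs. In particular, relays never increase the total error probability. Each bit reaching level $m-1$ thus has Type~I and Type~II errors summing to at most $P^\circ/\pi_*<1$. Its Bhattacharyya coefficient is therefore at most a constant $e^{-\xi}<1$. A bit with total error probability at most $e^{-E}$ has strength $\max\{0,E-\ln\pi_*^{-1}\}$. Comparing each hub with the rule above, we find that the exponents of the total error probabilities obey the same recursion, with $\ln(2/\pi_*)$ in place of $\ln D$.
\end{IEEEproof}

\section{Asymptotic Convergence Rates: Scale-Free Networks}
\label{s:sf}

Fix $\gamma>2$ and put $q=(\gamma-1)/(\gamma-2)$. Then \eqref{e:kappa} says that $\theta=q^{-\kappa}$.

A graph $\mathcal H$ is an \emph{$\eta$-expander} if every set $X$ of at most half of its vertices has at least $\eta|X|$ neighbors in $\mathcal H\setminus X$. We use two conditions on the network $G$, with constants $A\geq1$ and $\eta\in(0,1)$.
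\begin{itemize}
\item[(S1)] For every $d\geq1$, at most $ANd^{1-\gamma}$ agents have degree at least $d$.
\item[(S2)] $G$ has a subgraph $\mathcal H$, the \emph{core}, that is an $\eta$-expander. For every integer $d\in[1,N^\eta]$, $G$ contains at least $\eta Nd^{1-\gamma}$ vertex-disjoint stars, each with its center outside $\mathcal H$ and $d$ tips in $\mathcal H$.
\end{itemize}
Condition (S1) says that hubs are no more common than the power law allows. Condition (S2) says that they are that common and can reach one another.

\begin{Theorem}
\label{t:sf}
For all sufficiently large $N$, the following hold.

(a) Under (S1), $\ln(1/P_N^*)\leq CN/(\ln N)^\kappa$, for a constant $C$ depending on $\gamma$ and $A$.

(b) Under (S2), $\ln(1/P_N^*)\geq cN/(\ln N)^\kappa$, for a constant $c>0$ depending on $\gamma$ and $\eta$. If $D=2$ and $P^\circ<\pi_*$, then this bound is achieved on a subtree of $G$ in which every agent is Bayesian.
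\end{Theorem}

\begin{IEEEproof}[Proof of (a)]
By (S1), $d_i\leq(AN/i)^{1/(\gamma-1)}$. Comparison with an integral gives
\[
f(r)\leq A'N(r/N)^{1/q},\qquad A'=qA^{1/(\gamma-1)} .
\]
Given $m$, put $\epsilon_k=\epsilon_0/(m-k+1)^2$, $r_0=1$, and $r_k=R(\epsilon_k)A'N(r_{k-1}/N)^{1/q}$. The numbers $y_k=\ln(N/r_k)$ satisfy $y_k=y_{k-1}/q-\ln(A'R(\epsilon_k))$. Hence
\[
y_m\geq q^{-m}\ln N-C_1,\qquad C_1=\sum_{j\geq0}q^{-j}\Big(\ln(16DA')+\frac{(j+1)^2\ln4}{\epsilon_0}\Big)<\infty .
\]
Take $m=\lfloor\log_q((\ln N)/C_1)\rfloor$. Then $y_m\geq0$, and by the recursion all $y_k\geq0$. Theorem~\ref{t:conv} applies. Since $\sum_k\epsilon_k\leq2\epsilon_0$,
\[
\prod_{k=1}^m(\theta+2\epsilon_k)\leq e^{8\epsilon_0}\theta^m=O((\ln N)^{-\kappa}).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
We find a layered hierarchy in $G$ with $\ell_m=\Omega(N)$ and $m\leq\log_q\ln N+O(1)$. Theorem~\ref{t:ach} then gives both claims.

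\emph{Level sizes.} Let $Y$ be a large constant. Put $\ell_0=1$ and
\[
y_k=\ln\frac N{\ell_k},\qquad a_k=\Big\lfloor\min\big\{N^\eta,(\eta e^{y_k}/3)^{1/(\gamma-1)}\big\}\Big\rfloor,\qquad \ell_{k+1}=\ell_k\Big\lfloor\frac{a_k}{y_k^2}\Big\rfloor .
\]
Stop at the first $m$ with $y_m\leq Y$, so that $\ell_m\geq e^{-Y}N$. Since $\ln a_k\leq y_k/(\gamma-1)$, we have $y_{k+1}\geq y_k/q$. Thus $y_k\geq Y/q$ for all $k\leq m$. Also $N^\eta\geq e^{\eta y_k}$. For large $Y$, it follows that $\lfloor a_k/y_k^2\rfloor\geq\max\{M_0,2q\}$ for all $k\leq m$.

When the minimum defining $a_k$ is $N^\eta$, we have $y_{k+1}\leq y_k-\frac\eta2\ln N$. This happens at most $2/\eta$ times. At every other step, for large $Y$,
\[
y_{k+1}\leq y_k/q+3\ln y_k\leq(y_k/q)(1+y_k^{-1/2}).
\]
Along these steps $y_k$ decreases geometrically and exceeds $Y$. So the product of the factors $1+y_k^{-1/2}$ is bounded. Hence $Y/q\leq y_m=O(q^{-m}\ln N)$, which is the required bound on $m$.

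\emph{Embedding.} By (S2), there is a family $\mathcal F_k$ of at least $3\ell_k$ disjoint stars with $a_k$ tips each. The hubs at level $k$ will be centers of stars in $\mathcal F_k$. Choose any center in $\mathcal F_0$ as the root. We add the other hubs one at a time, level by level, by the standard method of growing balls in an expander. Each hub at level $k\geq1$ will be joined to a hub at level $k-1$ through at most $C_2y_k$ previously unused core vertices, where $C_2=3+2/\ln(1+\eta/2)$.

Suppose that we are adding a hub at level $k$. Let $Z$ be the set of core vertices used so far. Since $\ell_jy_j\geq2\ell_{j-1}y_{j-1}$ for each $j$, a large $Y$ ensures that
\[
|Z|\leq2C_2\ell_ky_k\leq\tfrac\eta4\ell_ky_k^2 .
\]
Let $X$ be the set of tips of the stars in $\mathcal F_{k-1}$ centered at the hubs of level $k-1$. Then $|X|=\ell_{k-1}a_{k-1}\geq\ell_ky_k^2$. Let $X'$ be the set of tips of the stars in $\mathcal F_k$ whose centers are unused. At most $2\ell_k$ centers have been used, so $|X'|\geq\ell_ka_k\geq\ell_ky_k^2$.

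Both $X\setminus Z$ and $X'\setminus Z$ therefore have at least $\max\{\ell_k,2|Z|/\eta\}$ elements. In $\mathcal H\setminus Z$, the ball around either set grows by a factor of at least $1+\eta/2$ per step, until it contains more than half of $\mathcal H$. This takes at most $\lceil y_k/\ln(1+\eta/2)\rceil$ steps. The two balls then meet. So $\mathcal H\setminus Z$ contains a path from $X$ to $X'$ with at most $C_2y_k$ vertices. This path and the two star edges at its ends attach a new hub at level $k$.
\end{IEEEproof}

We now apply the theorem to the Chung--Lu model \cite{CL}. Fix $w>0$ and let $w_i=w(N/i)^{1/(\gamma-1)}$. Join agents $i$ and $j$ independently with probability $\min\{1,w_iw_j/N\}$.

\begin{Cor}
\label{c:CL}
Suppose that $2<\gamma<3$ and $w>0$, or that $\gamma\geq3$ and $w>1$. There are constants $c,C>0$ such that, with probability tending to $1$ over the choice of the network,
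\[
\frac{cN}{(\ln N)^\kappa}\leq\ln\frac1{P_N^*}\leq\frac{CN}{(\ln N)^\kappa}.
\]
\end{Cor}
Conditions (S1) and (S2) are verified in Appendix~\ref{a:CL}.

\begin{Rem}
With binary messages, the rate is $N/\ln N$ for $\gamma=3$ and $N/(\ln N)^{\log_32}$ for $\gamma=5/2$. Both exceed the rate of any fixed $M$-ary tree by a power of $N$. Enlarging the alphabet reduces $\kappa$ roughly in proportion to $1/D$, but never to zero.
\end{Rem}

\begin{Rem}
Nothing happens to $\kappa$ at $\gamma=3$, although typical distances change there from order $\ln\ln N$ to order $\ln N$ \cite{CL}. Forwarding a message is free. What counts is the number of times it must be merged, and this is about $\log_q\ln N$ for every $\gamma>2$.
\end{Rem}

\section{Asymptotic Convergence Rates: Arbitrary Spans}
\label{s:gen}

Now let the spans $d_1\geq\cdots\geq d_N\geq2$ be arbitrary, with no other constraint on the hierarchy. The \emph{greedy tree} places agents $1,2,\ldots,N$ in breadth-first order and uses each span fully until the agents run out. The number $n_k$ of agents within depth $k$ satisfies
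\[
n_0=1,\qquad n_{k+1}=\min\{N,1+f(n_k)\}.
\]
No permitted tree has more agents within depth $k$. So the height $h$ of the greedy tree is the least height of a hierarchy on all $N$ agents.

Let $\ell_k$ be the number of agents at depth $k$ in the greedy tree. The ratios $\ell_k/\ell_{k-1}$ are nonincreasing in $k$. Let $b(M)$ be the number of $k\in\{1,\ldots,h\}$ for which this ratio is less than $M$.

\begin{Theorem}
\label{t:gen}
For every $\zeta>0$ there are constants $M$ and $C$ such that, for all $N$ and all spans $d_i\geq2$,
\[
C^{-1-b(M)}N\theta^h\leq\ln\frac1{P_N^*}\leq C^{1+b(M)}N(\theta+\zeta)^h .
\]
\end{Theorem}
\begin{IEEEproof}
Choose $\epsilon\leq\epsilon_0$ so that $\vartheta=\theta+2\epsilon$ satisfies $\vartheta^{1-\epsilon}\leq\theta+\zeta$. Let $R=R(\epsilon)$, $t=\lceil1/\epsilon\rceil$, and $M=\max\{M_0,2R^t\}$. Write $b=b(M)$ and $h'=h-b$. The first $h'$ ratios are at least $M$, so $n_k\leq2\ell_k$ for $k\leq h'$. The remaining ratios are less than $M$, so $N\leq2(M+1)^b\ell_{h'}$.

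For the lower bound, apply Theorem~\ref{t:ach} to the first $h'$ levels of the greedy tree. This gives $\ln(1/P_N^*)\geq c_0\theta^{h'}\ell_{h'}$, which suffices. If $h'=0$, use $P_N^*\leq1/2$ instead.

For the upper bound, let $r_0=1$ and $r_j=Rf(r_{j-1})$. Suppose that $r_j\leq n_k$ and $k+t+1\leq h'$. We have $f(n_i)\leq n_{i+1}$ for $i\leq h-2$, and $f(xr)\leq xf(r)$ for $x\geq1$. By induction,
\[
r_{j+t}\leq R^tn_{k+t}\leq M\ell_{k+t}\leq n_{k+t+1}.
\]
Thus Theorem~\ref{t:conv} applies with $m=t\lfloor h'/(t+1)\rfloor\geq(1-\epsilon)h'-t$. Since $1/2\leq\vartheta<1$, we get $\vartheta^m\leq2^{t+b}\vartheta^{(1-\epsilon)h}\leq2^{t+b}(\theta+\zeta)^h$.
\end{IEEEproof}

\begin{Cor}
\label{c:gen}
Let all spans be at least $2$. Suppose that $h\to\infty$ and that, for each fixed $M$, the fraction of agents with $d_i\geq M$ stays bounded away from zero as $N\to\infty$. Then
\[
\ln(1/P_N^*)=N(1-1/D)^{(1+o(1))h}.
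\]
\end{Cor}
\begin{IEEEproof}
Suppose that at least $\rho N$ spans are at least $M$. If $k<h$ and $\ell_k<M\ell_{k-1}$, then $n_{k-1}>\rho N$. Since $n_{i+1}\geq2n_i$ for $i\leq h-2$, only boundedly many levels can follow. So $b(M)=O(1)$ for each $M$, and Theorem~\ref{t:gen} applies for every $\zeta$.
\end{IEEEproof}

For example, the spans $d_i=\lceil2+\ln(N/i)\rceil$ have an exponential tail, and $h\sim\ln N/\ln\ln N$. The optimal exponent is then $N^{1-(\ln(1/\theta)+o(1))/\ln\ln N}$.

\begin{Cor}
\label{c:exp}
Let all spans be at least $2$. There are constants $c,C>0$ such that
\[
C^{-1-h}N\leq\ln(1/P_N^*)\leq CNe^{-ch}.
\]
In particular, $\ln(1/P_N^*)=\Theta(N)$ if and only if $h$ is bounded.
\end{Cor}
\begin{IEEEproof}
The lower bound follows from Theorem~\ref{t:gen}, since $b(M)\leq h$. For the upper bound, let $R=R(\epsilon_0)$, $t=\lceil\log_2R\rceil$, $r_0=1$, and $r_j=Rf(r_{j-1})$. If $r_j\leq n_k$ and $k+t+1\leq h-1$, then $r_{j+1}\leq Rn_{k+1}\leq n_{k+t+1}$. Apply Theorem~\ref{t:conv} with $m=\max\{0,\lfloor(h-1)/(t+1)\rfloor\}$.
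\end{IEEEproof}

\section{Concluding Remarks}

We have shown that the best hierarchy with large degrees of branching loses a factor of about $1-1/D$ in the error exponent for each stage of merging. The degree sequence determines how many stages are unavoidable. In a well-connected scale-free network there are about $\log_q\ln N$ of them, and the optimal exponent has order $N/(\ln N)^\kappa$.

Several questions remain. We have not determined the leading constant. Theorem~\ref{t:gen} does not give the exact power of $N$ when all spans are bounded, because $b(M)$ can then equal $h$. Our achievability results let a planner choose the hierarchy, and it would be interesting to know the rate when agents choose their own supervisors. Finally, the converse uses the fact that each agent reports to one supervisor. It does not cover agents who are heard by several neighbors.

\appendices

\section{Proof of Lemma \ref{l:normal}}
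\label{a:normal}
\begin{IEEEproof}
Finiteness of the divergences makes $\mu_0$ and $\mu_1$ equivalent. We process the agents from the bottom up. We maintain the property that the likelihood ratio of each processed agent's message is nondecreasing in the symbol.

Consider an agent $v$ other than the root, and fix all other rules. Let $L_v$ be the likelihood ratio of its inputs. The subtree of $v$ is conditionally independent of the other measurements. Hence
\[
P_N=\EE_0[e_0(u_v)+e_1(u_v)L_v],
\]
where $e_j(u)$ is $\pi_j$ times the error probability under $H_j$ when $v$ is forced to send $u$. Relabel the symbols so that $e_1$ is nonincreasing, and let the parent undo the relabeling. Let $v$ send the smallest minimizer of $e_0(u)+e_1(u)L_v$. This does not increase $P_N$, and the new message is a nondecreasing function of $L_v$. Discard symbols of probability zero. The likelihood ratio of the symbol $u$ is $\EE_0[L_v\mid u_v=u]$, which is nondecreasing in $u$. At the root, use the Bayesian test, which is also nondecreasing in $L_v$.

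Now $L_v$ is the product of the likelihood ratio $L$ of the agent's measurement and those of its children's messages. So $u_v$ is nondecreasing in each message. For each of the finitely many message vectors $x$, we have $u_v=\phi_x(L)$ with $\phi_x$ nondecreasing. Each $\phi_x(L)$ is a nondecreasing function of the finite-valued variable $\sum_x\phi_x(L)$. Assign this variable to the source of $v$, with its values of positive probability relabeled in increasing order.
\end{IEEEproof}

\section{Proof of Corollary \ref{c:CL}}
\label{a:CL}
\begin{IEEEproof}
\emph{Condition (S1).} Let $t_r=r(N/r)^{1/(\gamma-1)}$, so that $\sum_{i\leq r}w_i\leq wqt_r$ and $t_N=N$. The number of edges meeting a given set of $r$ agents is a sum of independent Bernoulli variables with mean at most $w^2q^2t_r$. For $x\geq6w^2q^2$, Chernoff's bound shows that it exceeds $xt_r$ with probability at most $2^{-xt_r}$. There are at most $(eN/r)^r\leq e^{O(t_r)}$ such sets, and $t_r\geq N^{1/(\gamma-1)}$. So for a large constant $x$, with probability tending to $1$, no set of any size $r$ meets more than $xt_r$ edges. The $r$th largest degree is then at most $2x(N/r)^{1/(\gamma-1)}$, which gives (S1).

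\emph{Condition (S2).} We use a result of Krivelevich \cite[Corollary~1]{kriv}: for every $\tau>0$ there is $\eta'>0$ such that, with probability tending to $1$, the Erd\H{o}s--R\'enyi graph $G(n,(1+\tau)/n)$ contains an $\eta'$-expander on at least $\eta'n$ vertices.

Let $a>0$ be a small constant. If $\gamma<3$, let $I$ consist of the agents with $aN<i\leq2aN$. Otherwise, let $I$ consist of those with $i>aN$. The product of $|I|$ and the least edge probability within $I$ tends to $w^2a(2a)^{-2/(\gamma-1)}$ in the first case and to $w^2(1-a)$ in the second. Both exceed $1$ for small $a$. So, with probability tending to $1$, the graph on $I$ contains an $\eta_1$-expander $\mathcal H$ with at least $\eta_1N$ vertices, for a constant $\eta_1>0$. Condition on the graph on $I$. The edges between $\mathcal H$ and the agents $i\leq aN$ are independent of it.

Let $\eta\leq\eta_1$ be a small constant, fix an integer $d\in[1,N^\eta]$, and put $n=\lceil2\eta Nd^{1-\gamma}\rceil$. For small $\eta$ and large $N$,
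\[
\sqrt N\leq n\leq aN,\qquad nd\leq3\eta N\leq|\mathcal H|/2,\qquad w_n\geq w(3\eta)^{-1/(\gamma-1)}d .
\]
Let the agents $1,\ldots,n$ in turn claim $d$ unclaimed neighbors in $\mathcal H$, if they have that many. At least half of $\mathcal H$ is always unclaimed, and every $w_j\geq w$. Given the past, the number of available neighbors therefore dominates a binomial variable with mean at least $\frac12\eta_1\min\{N,ww_n\}$. This is at least $16d$ for small $\eta$ and large $N$.

By Chebyshev's inequality, each agent succeeds with conditional probability at least $3/4$. By Hoeffding's inequality, at least $n/2\geq\eta Nd^{1-\gamma}$ of them succeed, except with probability at most $e^{-\sqrt N/8}$. A union bound over $d$ gives (S2). The corollary now follows from Theorem~\ref{t:sf}.
\end{IEEEproof}

\end{document}
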